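# A monotonicity proof of the ground state structure of the 3-spin glass on a random lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the zero temperature picture obtained by Cocco, Dubois, Mandler and Monasson for the 3-spin glass with $c$ random couplings per spin (random 3-XORSAT), for fixed $c$ other than the critical values $c_d\simeq0.818$ and $c_s\simeq0.918$. Decimation removes every coupling below $c_d$. Ground states are unfrustrated below $c_s$ and extensively frustrated above. For $c_d<c<c_s$ we obtain the number, size and backbone of the clusters, and the typical distances between ground states. The hard step, absence of frustration up to $c_s$, follows from the fact that a random vector is more likely to lie in the span of many rows than of few. It requires no second moment of the number of solutions, no pinning of spins and no variational problem.

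---

Replica symmetry breaking (RSB) predicts that the ground states (GS) of many disordered systems form exponentially many clusters [1]. The diluted 3-spin model is the standard example in which these can be constructed. Cocco, Dubois, Mandler and Monasson [2], and independently Mézard, Ricci-Tersenghi and Zecchina [3], obtained them from the GS of a reduced Hamiltonian left by a decimation procedure.

The difficult point is that the reduced Hamiltonian is unfrustrated as long as its number of couplings per spin is below one. Three routes to this fact are known. The first bounds a second moment in the reduced ensemble, through asymptotic enumeration and a delicate optimization [2,4–6]. The second pins random spins to destroy short linear relations, evaluates the effect of adding one spin, and arrives at a variational formula [7,8]. The simplified proof of [9] combines pinning, warning propagation and a moment computation over its fixed points.

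This Letter also adds one spin, following the scheme of Aizenman, Sims and Starr [10] used in [7,8], but does not evaluate the effect. We only compare it with the effect of adding couplings. The same unknown probabilities govern both, and their monotonicity is all that is needed. This argument occupies Eqs. (10)–(13) and can be read directly after Eq. (5). The size of the reduced Hamiltonian and the geometry of the clusters then come from a tree recursion and a single counting estimate.

The model has $N$ Ising spins and $M$ plaquettes, with $M/N\to c>0$. Each plaquette is an independent uniform triple of distinct spins and carries an independent uniform coupling $J_m=\pm1$:
$$H=-\sum_{m=1}^M J_m\,S_{i_m}S_{j_m}S_{k_m}. \tag{1}$$
Let $A$ be the $M\times N$ incidence matrix over $\mathbb F_2$. With $S_i=(-1)^{x_i}$, the unfrustrated configurations, of energy $-M$, are the solutions of a linear system with matrix $A$.

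An *$\ell$-spin* of a set of plaquettes is a spin occurring $\ell$ times in it. Decimation deletes plaquettes containing a 1-spin for as long as possible. In any order, it ends at the largest set $H'$ of plaquettes with no 1-spin. Let $H'$ have $M'$ plaquettes and $N'$ spins. Its unfrustrated configurations are the *seeds*, and the unfrustrated configurations of $H$ extending a given seed form a *cluster*. The *backbone* of a cluster is the set of spins that are constant on it.

The RSB predictions [11] are expressed through the largest root $b$ of
$$b=1-e^{-3cb^2}. \tag{2}$$
Put $\lambda=3cb^2$ and $\sigma=1-(1+\lambda)e^{-\lambda}$. If $b>0$ and $Y$ is Poisson with mean $\lambda$, then
$$c=\frac{\lambda}{3(1-e^{-\lambda})^2},\qquad \mathbf E[Y\mid Y\ge2]=\frac{3cb^3}{\sigma}=\frac{\lambda}{1-q},\qquad\text{where } q=\frac{\lambda}{e^\lambda-1}. \tag{3}$$
The first expression has logarithmic derivative $(1-2q)/\lambda$, and $q$ decreases from 1 to 0. Its minimum $c_d$ is thus attained where $q=1/2$, at $\lambda\simeq1.256$. For $c<c_d$ we have $b=0$. For $c>c_d$, $\lambda$ increases with $c$ and $2q<1$.

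The conditional mean in (3) increases with $\lambda$, since its derivative in $\ln\lambda$ is a variance. It equals 3 at $\lambda_s\simeq2.149$, and $c_s$ is the corresponding value of $c$. Finally, set
$$s_0=\sigma-cb^3=b-3cb^2+2cb^3,\qquad s_1=1-c-s_0 .$$
Thus $s_0>0$ for $c_d<c<c_s$, and $s_0<0$ for $c>c_s$.

**Theorem.** *Fix $c\ne c_d,c_s$. With high probability (w.h.p.) as $N\to\infty$, the following hold, with positive constants $\varepsilon,C$ depending only on $c$.*

*(i) If $c<c_d$, then $H'$ is empty. If $c>c_d$, then $N'=(\sigma+o(1))N$ and $M'=(cb^3+o(1))N$.*

*(ii) If $c<c_s$, the GS are unfrustrated and there are exactly $2^{N-M}$ of them. If $c>c_s$, their energy is at least $(-c+\varepsilon)N$.*

*(iii) If $c_d<c<c_s$, there are $2^{N(s_0+o(1))}$ clusters, each containing $2^{N(s_1+o(1))}$ GS.*

*(iv) If $c<c_s$, two independent uniform GS differ on a fraction $1/2+o(1)$ of the spins. If $c_d<c<c_s$, they lie in different clusters, every backbone has $(b+o(1))N$ spins, and two independent uniform GS of a given cluster differ on a fraction $(1-b)/2+o(1)$ of the spins.*

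*(v) If $c<c_s$, any two GS of a cluster are joined within it by at most $N$ steps, each flipping at most $(\ln N)^C$ spins. If $c_d<c<c_s$ and $\omega(N)\to\infty$ is given, any two seeds differ on at most $\omega(N)$ or at least $\varepsilon N$ spins.*

Parts (i)–(iv) are the main result of [2]. That paper also remarks that steps of bounded size suffice, and that distinct seeds are farther apart than the diameter of a cluster. We do not claim these two remarks, which are false as stated: isolated stars force unbounded steps, and short cycles of 2-spins can produce seeds at bounded distance [12]. Part (v) is their corrected form, due to [12,13]. The sharper step size $O(\ln N)$ is proved in [12].

For the proof, we fill the $3M$ *slots* of the plaquettes with independent uniform spins. Occurrences are counted with multiplicity, and modulo 2 in $A$. Model (1) is recovered by conditioning on an event whose probability tends to $e^{-3c}$, so statements holding w.h.p. carry over.

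We take for granted only the textbook local structure of sparse random lattices. The ball of fixed radius around a spin converges in law to that of a random tree. In this tree each spin has a Poisson$(3c)$ number of plaquettes below it, each with two lower spins. A plaquette sees three independent such trees. The fraction of spins, or plaquettes, with a given ball converges in probability. Ball sizes have bounded second moments, degrees have bounded exponential moments, and w.h.p. no degree exceeds $\ln N$. All this remains true when $M$ is Poisson with mean $cN$.

We begin with two standard facts about decimation (see [14]). First, $k$ plaquettes with no 1-spin involve at most $3k/2$ spins. For small $\gamma>0$, the expected number of such sets with $1\le k\le\gamma N$ is at most
$$\sum_{1\le k\le\gamma N}\binom Mk\binom{N}{\lfloor 3k/2\rfloor}\Big(\frac{3k}{2N}\Big)^{3k}\le\sum_{1\le k\le\gamma N}\Big(O(1)\sqrt{k/N}\Big)^k=o(1). \tag{4}$$

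Second, run the decimation in rounds, each deleting all plaquettes that currently contain a 1-spin. Let $H_L$ be what is left after $L$ rounds. On the tree, call every spin *$0$-held*, and call a spin *$(L+1)$-held* if some plaquette below it has two $L$-held lower spins. The probability $b_L$ that the root is $L$-held obeys
$$b_0=1,\qquad b_{L+1}=1-e^{-\lambda_L},\qquad \lambda_L=3cb_L^2 . \tag{5}$$
It is nondecreasing in $c$ and decreases to $b$ as $L\to\infty$. A spin of the lattice is called $L$-held if its ball of radius $L$ is a tree with an $L$-held root.

By induction on $L$, a plaquette with a tree-like neighbourhood survives $L$ rounds exactly when each of its three spins is $L$-held in the branch leading away from it. Consequently, for $\ell\ge2$, the root is an $\ell$-spin of $H_L$ exactly when $\ell$ of its plaquettes have two $L$-held lower spins. The numbers $M_L$ of plaquettes and $N_\ell$ of $\ell$-spins in $H_L$ therefore satisfy, in probability,
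$$\frac{M_L}N\to cb_L^3,\qquad \frac{N_\ell}N\to e^{-\lambda_L}\frac{\lambda_L^\ell}{\ell!}\quad(\ell\ge2),\qquad \frac{N_1}N\to\lambda_L(b_L-b_{L+1}). \tag{6}$$
The last limit follows by counting slots. If $c<c_d$, then $cb_L^3<\gamma$ for large $L$, so $H'$ is empty w.h.p. by (4).

To describe the reduced Hamiltonian for $c>c_d$, we must check that little is deleted after many rounds. As in [12–14], the reason is subcriticality. We express it in a form that will also give (v). Let $p_\ell=\ell N_\ell/(3M_L)$. By (6), for fixed $z>0$,
$$2\sum_\ell p_\ell z^{\ell-2}\ \to\ \frac2z\Big[1-\frac{b_{L+1}}{b_L}+\frac{e^{-\lambda_L}(e^{z\lambda_L}-1)}{b_L}\Big]. \tag{7}$$
If $c>c_d$, the right side tends to $2q$ when $L\to\infty$ and then $z\to0$. In this case fix $\theta\in(2q,1)$ and take any sufficiently small $z<1$. If $c<c_d$, it tends to $2/z$ as $L\to\infty$, and we take $z=4$, $\theta=3/4$. In both cases the limit (7) is below $\theta$ for all large $L$. Fix such an $L$.

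Condition on the deleted plaquettes and on the degrees in $H_L$, which we may assume typical. Permuting the contents of the surviving slots changes no degree during the first $L$ rounds, and hence no deletion. So $H_L$ is obtained by giving each $\ell$-spin $\ell$ copies and matching the copies uniformly to the slots.

A *block* at a plaquette $a$ of $H_L$ is a nonempty set of spins that occupies 0 or 2 slots of every other plaquette of $H_L$, and whose members are all linked to $a$ in $H_L$ through spins of the set. Its *length* $k$ is the number of other plaquettes it meets. It has at most $2k+3$ spins.

Blocks can be counted by exploring them. Reveal the contents of $a$ and guess, in at most 7 ways, which of its spins to take. Unrevealed copies of taken spins are *active*, and $X$ denotes their number. In one step, reveal the slot of an active copy, guess one of the two other slots of that plaquette, and reveal the copy there. Then:

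- If this copy belongs to a new $\ell$-spin, take the spin. This changes $X$ by $\ell-2$.
- If this copy is active, $X$ changes by $-2$.
- Abandon the attempt in any other case, or if the plaquette had already been visited, or whenever $X>2\delta N$.

Here $\delta>0$ is a small constant. Since $X$ drops by at most 2 per step, each block of length $k\le\delta N$ is found by a sequence of guesses for which $X$ first vanishes at step $k$.

Let $W_k$ be the expected sum of $z^X$ over the attempts that complete $k$ steps. The second copy revealed in a step is uniform among the unrevealed ones. For $\delta$ small enough and $1\le k\le\delta N$, this gives
$$W_k\le 2\,\frac{\sum_\ell \ell N_\ell z^{\ell-2}+2\delta Nz^{-2}}{3M_L-2\delta N-2}\,W_{k-1}\le\theta\,W_{k-1},$$
and therefore
$$\mathbf E[\text{number of blocks of length $k$ at $a$}]\le\theta^kW_0\qquad(0\le k\le\delta N). \tag{8}$$
Since $W_0\le7\cdot4^{3\ln N}$, there is a constant $C_1$ such that w.h.p. no block at any plaquette has length between $C_1\ln N$ and $\delta N$.

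For each deleted plaquette, choose one of the 1-spins that caused its deletion and call it the *pivot*. Any other occurrence of a pivot is in a plaquette deleted in an earlier round. Say that a set of spins *flips* a plaquette if it occupies an odd number of its slots.

We claim that w.h.p. *every $a\in H_L\setminus H'$ has a block of pivots, of length at most $C_1\ln N$, that flips it.* Argue by induction on the round in which $a$ is deleted. Start with the pivot of $a$, and add modulo 2 the blocks of the other plaquettes of $H_L$ that this pivot flips. The resulting set flips only $a$ in $H_L$, and meets $O(\ln^2N)$ plaquettes. Its part linked to $a$ is a block of length below $\delta N$, hence at most $C_1\ln N$. This proves the claim.

Now let $c>c_d$. The initial value of $X$ is positive unless $a$ contains a 1-spin or a repeated spin, so $W_0\le7(z+3p_1)+o(1)$. By the claim and (8), the expected fraction of $H_L$ lying outside $H'$ is at most $7(z+3p_1)/(1-\theta)+o(1)$. The limit of $p_1$ tends to 0 as $L\to\infty$, and $z$ is arbitrarily small. Hence
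$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\mathbf E\,|H_L\setminus H'|=0. \tag{9}$$
Together with (6), this proves (i).

We now come to the main step, the existence and number of seeds. We show that *for $c<c_s$ the rows of $A$ are linearly independent w.h.p.* Fix $\bar c\in(c,c_s)$. By (5), we can choose $L$ so that $\lambda_L<\lambda_s$ at every density $\alpha\le\bar c$.

Give the lattice a Poisson$(\alpha N)$ number of plaquettes. Let $D_N(\alpha)$ be its expected corank, that is, the number of rows minus the rank. Call a row *redundant* if it lies in the span of the other rows. Let $P_N(\alpha)$ be the probability that one more random row lies in the row space; it is nondecreasing in $\alpha$. The usual Poisson identities give
$$D_N'(\alpha)=NP_N(\alpha),\qquad \mathbf E[\text{number of redundant rows}]=\alpha NP_N(\alpha)=\alpha D_N'(\alpha). \tag{10}$$

The threshold enters through one inequality. *If $Y$ is Poisson with mean $\mu\le\lambda_s$, and $0=h_0=h_1\le h_2\le\dots\le1$, then*
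$$\mathbf E[h_1+\dots+h_Y]\le\tfrac23\,\mathbf E[Y h_Y]. \tag{11}$$
By linearity it suffices to treat $h_j=\mathbf 1\{j\ge k\}$ with $k\ge2$. Then (11) reads $\mathbf E[Y\mid Y\ge k]\le3(k-1)$. For $k=2$ this is the condition $\mu\le\lambda_s$. For $k\ge3$, the identity $\mathbf E[Y;Y\ge k]=\mu\Pr(Y\ge k)+k\Pr(Y=k)$ bounds the conditional mean by $\mu+k\le3+k\le3(k-1)$.

To apply (11), let $G$ consist of the plaquettes avoiding spin $N$. It is a Poisson lattice on $N-1$ spins with density $\rho\alpha$, where $\rho=(1-1/N)^2$. Call a plaquette *live* if one of its slots contains spin $N$ and the other two contain spins that are $L$-held in $G$. Given $G$, the live rows are independent and identically distributed. Their number $Y$ is Poisson, with a mean $\mu$ that tends to $\lambda_L$ in probability.

Let $h_j$ be the probability, given $G$, that the $j$th of a sequence of independent live rows lies in the span of $G$ and the previous $j-1$. Then $h_1=0$, because spin $N$ does not occur in $G$. Moreover $h_j$ is nondecreasing, because the span grows. Adding the live rows one at a time raises the corank by $\mathbf E[h_1+\dots+h_Y]$ on average. By exchangeability, the mean number of them that are redundant once all have been added is $\mathbf E[Yh_Y]$. These are the two sides of (11).

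The other plaquettes through spin $N$ do not matter. A set of rows summing to zero has no 1-spin. So if the ball of radius $L+1$ around spin $N$ is a tree, each plaquette through $N$ in such a set is live. The event that this ball is not a tree, or that $\mu>\lambda_s$, has probability $o(1)$. It contributes $o(1)$ to the mean increase in corank, since that increase is at most the degree of spin $N$.

By (10) and symmetry among the spins, the mean number of redundant rows through spin $N$ is at most $3\alpha D_N'(\alpha)/N$. Thus (11) yields
$$D_N(\alpha)-D_{N-1}(\rho\alpha)\le\frac{2\alpha}{N}D_N'(\alpha)+e_N(\alpha), \tag{12}$$
with $e_N(\alpha)\to0$ for each $\alpha\le\bar c$. The left side is at most the mean degree $3\alpha$, so we may take $0\le e_N(\alpha)\le3\alpha$.

This inequality telescopes. Put $F_N=\int_0^{\bar c}D_N(\alpha)\,d\alpha/\alpha$, which is finite since $D_N(\alpha)\le\alpha N$. Because $\ln(1/\rho)\ge2/N$,
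$$\int_0^{\bar c}D_{N-1}(\rho\alpha)\frac{d\alpha}\alpha=F_{N-1}-\int_{\rho\bar c}^{\bar c}D_{N-1}(\alpha)\frac{d\alpha}\alpha\le F_{N-1}-\frac2ND_{N-1}(\rho\bar c).$$
Integrating (12) against $d\alpha/\alpha$ and using dominated convergence, we find
$$F_N-F_{N-1}\le\frac2N\big[D_N(\bar c)-D_{N-1}(\rho\bar c)\big]+o(1)\le\frac{6\bar c}N+o(1). \tag{13}$$
Hence $F_N=o(N)$. Since $D_N$ and $D_N'$ are nonnegative and nondecreasing, both are $o(N)$ at every $\alpha<\bar c$.

By (10), the expected number of redundant rows is then $o(N)$. But by (4), w.h.p. any nonempty set of rows summing to zero has more than $\gamma N$ members, and all of them are redundant. So w.h.p. there is no such set. For $\alpha\in(c,\bar c)$ the Poisson lattice has at least $M$ rows w.h.p., and independence of the rows of $A$ follows.

Parts (ii) and (iii) are now immediate. For $c<c_s$, independence gives $2^{N-M}$ unfrustrated GS and $2^{N'-M'}$ seeds, whatever the couplings. Call a spin *free* if it is neither a pivot nor a spin of $H'$. Given a seed and arbitrary values of the free spins, undoing the decimation determines each pivot uniquely. Every cluster thus has $2^{(N-N')-(M-M')}$ elements, and (i) gives the exponents $s_0$ and $s_1$.

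For $c>c_s$ we have $M'-N'=(|s_0|+o(1))N$. Given the lattice, the probability that some configuration frustrates at most $\varepsilon N$ plaquettes of $H'$ is at most $2^{N'-M'}\sum_{k\le\varepsilon N}\binom{M'}k$. This tends to 0 for small $\varepsilon$, so the energy is at least $-M+2\varepsilon N$ w.h.p.

We turn to the distances in (iv). Let $c<c_s$. The difference $y$ of two independent uniform GS is uniform in $\ker A$. If $r,r'$ are two additional random rows, then
$$\mathbf E\Big[\Big(\frac1N\sum_i(-1)^{y_i}\Big)^6\Big]=\mathbf E\big[(-1)^{(r+r')\cdot y}\big]=\Pr(r+r'\text{ lies in the row space of }A). \tag{14}$$
This tends to 0, since $M+2$ rows are also independent w.h.p. The relative distance is therefore $1/2+o(1)$. For $c>c_d$ there are exponentially many clusters of equal size, so the two GS lie in different clusters w.h.p.

Now let $c_d<c<c_s$. Within a cluster, $y$ is uniform in the space $K$ of kernel vectors vanishing on the spins of $H'$. The backbone is the set of spins on which all of $K$ vanishes. Let $U$ be the set of spins whose ball of radius $L$ is a tree but which are not $L$-held, so that $|U|=(1-b_L+o(1))N$.

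Starting from $i\in U$, select in each plaquette below $i$ a lower spin that is not $(L-1)$-held, and continue downwards in the same way. The selection stops before depth $L$. Together with $i$, the selected spins occupy 0 or 2 slots of every plaquette. None of the plaquettes they meet is in $H'$, since a deepest such plaquette would contain a 1-spin of $H'$. They therefore form a vector of $K$.

It follows that $U$ avoids the backbone, and that $y_i+y_j$ is uniform whenever $i\in U$ and $j$ is farther than $L$ from $i$. Hence $\sum_{i\in U}(-1)^{y_i}$ has mean square $O(N)$, and $y$ has $(1-b_L+o(1))N/2$ nonzero entries in $U$. Since $b_L\to b$, part (iv) will follow once we show that the backbone has at least $(b-o(1))N$ spins.

On the infinite tree, call a spin *held* if it is $L$-held for all $L$, and call a plaquette *firm* if both its lower spins are held. The number of firm plaquettes below a spin is Poisson$(\lambda)$, and the spin is held exactly when this number is positive. If it is at least two, the spin occurs in every $H_L$. A held spin has exactly one with probability $q$. It is then determined by the two lower spins of that plaquette, whose subtrees are independent and conditioned only on being held. Repeating this substitution gives a branching process of mean $2q<1$, which dies out.

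So for each $\eta>0$ there is a radius $R$ such that, for every $L$, the root is determined within distance $R$ by spins of $H_L$ with probability at least $b-\eta$. For fixed $L$ this is a local property, and it holds for at least $(b-\eta-o(1))N$ spins of the lattice. By (9), the spins of $H_L$ outside $H'$ have vanishing density as $L\to\infty$. By Cauchy–Schwarz, so do the spins within distance $R$ of them. All other spins with the local property are in the backbone, and (iv) follows.

Part (v) comes from the blocks. Let $c<c_s$, fix $L$ as in (8), and let $u$ be a free spin. Add to $\{u\}$, modulo 2, the short blocks of pivots of those plaquettes of $H_L$ that $u$ flips. The result has $O(\ln^2N)$ spins and flips nothing in $H_L$. Now undo rounds $L,\dots,1$, toggling the pivot of each restored plaquette that is flipped. Each round multiplies the size by at most $1+\ln N$. We obtain a vector of $K$, of weight $O(\ln^{L+2}N)$, whose only free spin is $u$. A GS in a cluster is determined by its free spins, so at most $N$ such steps join any two.

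For the separation of seeds, let $c_d<c<c_s$ and run the exploration on $H'$ itself. It is a uniform matching for the same reason as $H_L$. Here $p_1=0$, and $p_2\to q$ by (6) and (9). The left side of (7) is thus at most $2p_2+2z$, which stays below $\theta$ for small $z$, and the bound on $W_k$ applies.

Without 1-spins, an exploration can finish at a step $k\ge1$ only if $X=2$ and the second copy revealed is the other active one. This has probability $O(1/N)$. A block of length 0 needs a repeated spin in $a$, which also has probability $O(1/N)$. So (8) improves to $O(\theta^k/N)$. Summing over $a$ and $k$, the expected number of spins in blocks of length at most $\delta N$ is $O(1)$. W.h.p. there are at most $\omega(N)$ such spins.

The set on which two seeds differ splits into connected components, each of which is a block. If all have length at most $\delta N$, the set has at most $\omega(N)$ spins. Otherwise it occupies more than $\delta N$ slots, and by Cauchy–Schwarz it has at least $(\delta N)^2/\sum_\ell\ell^2N_\ell\ge\varepsilon N$ spins. This completes the proof of the theorem. ∎

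The argument explains why merely counting the spins and plaquettes of $H'$ gives the right threshold. Whatever long-range linear relations the lattice contains, a new spin feels them only through the nondecreasing sequence $h_j$. The binding case of (11) is $h_2=h_3=\dots=1$, and in that case (11) says that the mean degree in $H'$ is at most 3. The inequality is also not special to triples. For $p\ge3$, the same lines prove it with $(p-1)/p$ in place of $2/3$ whenever $\mathbf E[Y\mid Y\ge2]\le p$.

**Acknowledgments of earlier work.** The theorem is not new: parts (i)–(iv) are from [2–4] and part (v) from [12,13]. The closest proofs of the main step are [7,8], which apply the scheme of [10] to the rank. Stopping the decimation after a bounded number of rounds and then using subcriticality follows [12–14]. The description of the backbone follows [3,13]. The passage from few redundant rows to none is a standard device, see for example [15]. To our knowledge, the new ingredient is inequality (11), together with its use in (12) and (13) in place of any decorrelation or second moment estimate.

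---

[1] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[2] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003); cond-mat/0206239.

[3] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003).

[4] O. Dubois and J. Mandler, *The 3-XORSAT threshold*, Proc. 43rd FOCS (2002).

[5] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh and M. Rink, arXiv:0912.0287.

[6] B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25**, 236 (2016).

[7] P. Ayre, A. Coja-Oghlan, P. Gao and N. Müller, Combinatorica **40**, 179 (2020).

[8] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, arXiv:1906.05757.

[9] A. Coja-Oghlan, M. Kang, L. Krieg and M. Rolvien, Electron. J. Combin. **31**(2), P2.16 (2024).

[10] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

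[11] F. Ricci-Tersenghi, M. Weigt and R. Zecchina, Phys. Rev. E **63**, 026702 (2001); S. Franz, M. Leone, F. Ricci-Tersenghi and R. Zecchina, Phys. Rev. Lett. **87**, 127209 (2001).

[12] D. Achlioptas and M. Molloy, Random Struct. Algorithms **46**, 197 (2015).

[13] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann. Appl. Probab. **25**, 2743 (2015).

[14] M. Molloy, Random Struct. Algorithms **27**, 124 (2005).

[15] A. Ferber, M. Kwan and L. Sauermann, arXiv:2011.01291, Lemma 2.1.
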